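\documentclass[journal, romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Transmitter-Side Redundancy versus File Size in Linear Coded Caching Networks with Instantaneous Channel Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work asks how much transmitter-side cache redundancy is worth when files have finite size. We consider a fast-fading network in which $K_T$ transmitters jointly store $L\ge2$ times the library, each file has $F$ packets, and the receivers share $\Lambda$ popularity-agnostic caches of normalized size $\gamma\le1/2$. We allow every linear scheme whose precoders depend only on the current channel state, including coded placement and interference alignment.

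We construct a storage code that nulls a file at on the order of $L+\sqrt{L\log F}$ receivers, where replication nulls it at $L-1$, and we prove a nearly matching converse. Suppose that there are many receivers, that the library is large but has at most $F$ files, and that popularity is Zipf with a fixed exponent below one. Then the optimal sum degrees of freedom equal $(1+\Lambda\gamma)\min\{K_T,L+\sqrt{L\log F}\}$ up to a factor $O(\sqrt{\log K_T})$. The factor is constant if $\log F\le L$ or $\log F\ge L\log^2K_T$. In particular, the known gain $L(1+\Lambda\gamma)$ is order optimal in this class exactly when $\min\{K_T,\log F\}=O(L)$. For many receivers and arbitrary popularity without heavily repeated requests, we determine the optimal delay up to a factor polylogarithmic in $K_T$.
\end{abstract}

\section{Introduction}
Coded caching, introduced by Maddah-Ali and Niesen~\cite{MN}, turns receiver memory into a tool against interference. If each of $K$ receivers stores a fraction $\gamma$ of the library, one transmission can serve $1+K\gamma$ of them. The price is that files must be cut into exponentially many pieces. With files of $F$ packets, the construction supports only $\Lambda$ distinct caches, where $\binom{\Lambda}{\Lambda\gamma}\le F$ (cf.~\cite{Shanmugam}), and the gain falls to
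\begin{equation}
G\triangleq1+\Lambda\gamma .
\end{equation}

\paragraph*{Redundancy under a file-size constraint}
Suppose that $K_T$ transmitters each store a fraction $\gamma_T$ of the library, so that the \emph{redundancy} is $L\triangleq K_T\gamma_T$. Lampiris and Elia~\cite{LE} copied each file to $L$ transmitters and used zero-forcing among the receivers that share a cache. This gives $LG$ degrees of freedom (DoF). Lampiris, Serbetci, Spyropoulos, Caire and Elia~\cite{Source} then let the redundancy of a file depend on its popularity, and arrived at a square-root allocation. They identified finite file size as the reason why redundancy matters. They also asked whether it helps to serve files of different redundancies together.

\paragraph*{Redundancy with unbounded files}
The picture changes when $F$ is unrestricted. Interference alignment~\cite{CJ} then becomes available~\cite{MNic,XTL}, and Hachem, Niesen and Diggavi~\cite{HND} proved that raising $L$ above one improves the DoF by at most a constant factor. So redundancy is a multiplicative resource in one line of work and is almost worthless in the other.

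\paragraph*{The missing tradeoff}
Existing converses do not connect these regimes. The bound of~\cite{NMA} assumes uncoded placement and one-shot delivery. That of~\cite{PUE} concerns a single transmitter with $L$ antennas. The finite-length bounds on alignment in~\cite{LO,SL} concern interference channels without caches or cooperation. To our knowledge, the dependence of the DoF on the pair $(L,F)$ has remained open.

\subsection*{Current contribution: The joint effect of redundancy and file size}
We study fast-fading channels and linear schemes whose precoders use the current channel state only. This class contains the schemes of~\cite{LE,Source} and the alignment construction of~\cite{CJ}. Define
\begin{equation}\label{eq:D}
D(\ell)\triangleq\min\big\{K_T,\ \ell+\sqrt{\ell\log F}\big\}.
\end{equation}
Our main result is Theorem~\ref{thm:main}. It assumes the conditions~\eqref{eq:assume} below, Zipf popularity with a fixed exponent $\alpha<1$, and $\Lambda K_T\log(GK_T)\le K\le GN$, where $N$ is the number of files. It states that the optimal DoF is $G\cdot D(L)$ up to a factor $O(\sqrt{\log K_T})$, and up to a constant unless $L<\log F<L\log^2K_T$. In this setting:

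$\bullet$ If $\log F=O(L)$, then neither alignment nor coded placement beats $LG$ by more than a constant factor, however large $K_T$ is. This justifies the premise of~\cite{LE,Source}.

$\bullet$ If $\log F$ and $K_T$ are both much larger than $L$, then $LG$ can be beaten by an unbounded factor. Redundancy and file size combine through their geometric mean $\sqrt{L\log F}$. The scheme uses only zero-forcing, from coded transmitter caches.

$\bullet$ For $L=o(K_T/\log K_T)$, a DoF of order $GK_T$ requires $\log F=\Omega(K_T^2/L)$, and this file size suffices.

Theorem~\ref{thm:pop} treats many receivers and any popularity distribution whose probabilities are at most $G/K$. There, serving one sub-library at a time with our codes is optimal in the class up to a factor $O(\log^{5/2}K_T)$.

Several ingredients come from elsewhere. The delivery schedule is that of~\cite{LE}. Precoding with polynomials in the channel gains goes back to~\cite{CJ}, and multilinear algebra has been used for storage codes with other goals~\cite{DLW}. The converse uses Rado's theorem~\cite{Rado} and a scaling lemma of the Forster--Klyachko type~\cite{Forster,Klyachko}. It also uses the standard splitting of Gaussian variables into creation and annihilation operators, and a resolvent identity known from the theory of Yangians~\cite{Molev}. The removal of columns in Section~\ref{sec:freeze} is inspired by the self-avoiding expansions of localization theory~\cite{AM}.

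\paragraph*{Paper outline}
Section~\ref{sec:model} gives the model and Section~\ref{sec:scheme} the scheme. Section~\ref{sec:null} bounds the number of receivers at which a linear storage code can be nulled. Section~\ref{sec:perf} turns this into a converse for the network and compares the two bounds.

\section{System Model \& Notation}\label{sec:model}
There are $K_T$ transmitters and $K$ receivers, each with one antenna. The library has $N$ files of $F$ packets. As usual in the analysis of linear DoF, a packet is one complex symbol, a slot carries one symbol per link, and noise is ignored. Let $\mathcal E=\bigoplus_{n}\mathcal E_n$ be the space of linear forms in the library symbols, where $\mathcal E_n$ has dimension $F$ and belongs to file $n$.

Transmitter $i$ caches an arbitrary subspace $S_i\subseteq\mathcal E$ of dimension at most $\gamma_TNF$. In particular, it may code across files. Receiver $j$ caches $Z_j=\bigoplus_nZ_{j,n}$, where $Z_{j,n}\subseteq\mathcal E_n$ has dimension at most $\gamma F$. Thus every file has the same receiver-side budget, as in~\cite{Source}. At most $\Lambda$ of the $Z_j$ are distinct.

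The demands $d_1,\dots,d_K$ are independent, and file $n$ is requested with probability $p_n$, where $p_1\ge\dots\ge p_N>0$. For each demand vector, a scheme specifies a number of slots $\tau$ and measurable maps $v_{i,s}:\mathbb C^{K\times K_T}\to S_i$. In slot $s$, receiver $j$ observes the form
\begin{equation}\label{eq:rx}
y_{j,s}=\sum_{i=1}^{K_T}h_{ji}(s)\,v_{i,s}(H(s)).
\end{equation}
The channel matrices $H(s)=(h_{ji}(s))$ are independent, have densities, and are known to the receivers. We require that, almost surely,
\[
\mathcal E_{d_j}\subseteq Z_j+\operatorname{span}\{y_{j,s}:s\in[\tau]\}\quad\text{for all }j.
\]
The delay is $T=\mathbb E\{\tau\}/F$, and $T^\star$ is its infimum over all placements and delivery schemes. The sum DoF is $K(1-\gamma)/T^\star$. Throughout, $\gamma_T\le1$, $\Lambda\gamma$ is an integer, and
\begin{equation}\label{eq:assume}
\begin{gathered}
L\ge2,\qquad\gamma\le\tfrac12,\qquad\tbinom{\Lambda}{\Lambda\gamma}\le F,\\
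K_T\le K,\qquad 4K_T\le N\le F.
\end{gathered}
\end{equation}

\subsubsection*{Notation}
We write $[n]=\{1,\dots,n\}$, and $\log$ is to base two. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. For subspaces, $\dim(V\,|\,Y)\triangleq\dim(V+Y)-\dim Y$. The converse involves
\[
\overline D(\ell)\triangleq\min\big\{K_T,\ \ell+\log F,\ \ell\log K_T+\sqrt{\ell\log F}\big\}.
\]
Both $D$ and $\overline D$ are nondecreasing, and multiplying the argument by $a\ge1$ multiplies them by at most $a$. Since $\min\{\log F,\ell\log K_T\}\le\sqrt{\ell\log F\log K_T}$, we have
\begin{equation}\label{eq:gap}
\overline D(\ell)\le2\sqrt{\log K_T}\,D(\ell).
\end{equation}
If $\log F\le\ell$ or $\log F\ge\ell\log^2K_T$, then $\overline D(\ell)\le2D(\ell)$.

\section{Caching and delivery policies}\label{sec:scheme}

\subsection{A storage code for zero-forcing}
An \emph{$m$-nulling code} linearly encodes a block of $f$ symbols into $q$ pieces of equal size, stored at $q$ different transmitters. For any intended receiver and any $m$ other receivers, these transmitters must be able to deliver the block in $f$ slots while the $m$ others observe zero. The redundancy of the code is the total size of the pieces divided by $f$. Replication with ordinary zero-forcing has $f=1$ and redundancy $q=m+1$.

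\begin{lemma}\label{lem:code}
For all integers $q>m\ge1$ and $k\ge1$, there is an $m$-nulling code with $q$ pieces, block length $f\le4^{qk}$, and redundancy
\begin{equation}\label{eq:rho}
\frac{q}{q-m}\Big(1+\frac mk\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $H=(h_{ji})$ be an $m\times q$ matrix of indeterminates. Let $V\subset\mathbb C[H]$ be spanned by the products of $k$ maximal minors of $H$. The group $GL_q$ acts on $\mathbb C[H]$ through $H\mapsto Hg$. We use four classical facts~\cite{Fulton,FH}.
\begin{itemize}
\item $V$ is irreducible, with Young diagram $(k^m)$.
\item By Pieri's rule, $V^q=V\otimes\mathbb C^q$ contains an irreducible submodule $\mathcal N$ with diagram $(k^m,1)$.
\item By the Cauchy decomposition, every irreducible submodule of $\mathbb C[H]$ has a diagram with at most $m$ rows.
\item The dimension of an irreducible module is the product, over its boxes, of $(q+\text{content})/(\text{hook length})$.
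\end{itemize}
For each $j$, the map $(x_1,\dots,x_q)\mapsto\sum_ih_{ji}x_i$ from $V^q$ to $\mathbb C[H]$ is equivariant. The diagram of $\mathcal N$ has $m+1$ rows, so
\begin{equation}\label{eq:null}
\sum_ih_{ji}\,x_i(H)=0\qquad\text{for all }x\in\mathcal N,\ j\in[m].
\end{equation}
The added box has content $-m$, and it lengthens the first-column hooks $k,\dots,k+m-1$ by one each. Hence
\[
f\triangleq\dim\mathcal N=\frac{(q-m)k}{k+m}\dim V .
\]
Identify a block with an element $x\in\mathcal N$, and store the polynomial $x_i\in V$ at the $i$th transmitter. This gives~\eqref{eq:rho}, and $f\le q\binom qm^k\le4^{qk}$.

In each slot, transmitter $i$ sends $x_i(H)$, where $H$ is the current channel to the $m$ unintended receivers. By~\eqref{eq:null} they observe zero. The intended receiver, with gains $h_{0i}$, observes $\sum_ih_{0i}x_i(H)$. This polynomial in $(h_0,H)$ determines $x$. Evaluating $f$ linearly independent polynomials at $f$ independent points with densities gives an invertible matrix almost surely. So $f$ slots suffice.
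\end{proof}

\begin{example}
For $q=8$, $m=2$ and $k=4$, we have $\dim V=13860$ and $f=55440$. The redundancy is $2$, yet three cacheless receivers can be served at once.
\end{example}

\begin{corollary}\label{cor:code}
Let $\ell\ge3/2$, and let a file be cut into at most $\sqrt F$ subfiles. There is an $m$-nulling code with $m<q\le K_T$, $f\le\sqrt F$ and $m+1\ge D(\ell)/140$ that has the following property. After each subfile is padded to whole blocks, the file is stored in $q$ equal shares, each of size at most $F$, with total size at most $\frac78\ell F$.
\end{corollary}
\begin{proof}
If $\log F<3600\ell$ or $K_T<11$, then $D(\ell)\le\min\{K_T,61\ell\}$. Replication with $q=\min\{K_T,\lfloor7\ell/8\rfloor\}$ suffices. Otherwise apply Lemma~\ref{lem:code} with $q=11m$ and
\[
m=\Big\lfloor\min\Big\{\frac{K_T}{11},\frac{\sqrt{\ell\log F}}{60}\Big\}\Big\rfloor\ge1,\qquad k=\Big\lceil\frac{20m}{\ell}\Big\rceil .
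\]
Then $m+1\ge D(\ell)/120$, and
\[
\log f\le440m^2/\ell+22m\le\tfrac17\log F .
\]
Padding adds at most $F^{9/14}\le F/10$ symbols. The total size is at most $1.21(1+m/k)F$. This is at most $qF$, and it is also at most $1.21(1+\ell/20)F\le\frac78\ell F$.
\end{proof}

\subsection{Placement and delivery}
Call $\mathbf L=(L_1,\dots,L_N)$ \emph{admissible} if every $L_n\ge3/2$ and $\sum_nL_n\le LN$. Fix such a vector.

\subsubsection{Receiver-side caching policy}
Put $\Lambda'=\max\{1,\lfloor\Lambda/2\rfloor\}$, $t=\lfloor\Lambda'\gamma/2\rfloor$ and $F_0=\binom{\Lambda'}{t}$. Then $G/7\le t+1\le G$. Also $F_0\le\sqrt F$, because for $t\ge1$ we have $F_0^2\le\binom{2\Lambda'}{2t}\le\binom{\Lambda}{\Lambda\gamma}$.

Divide the receivers evenly into $\Lambda'$ groups. Cut each file into $F_0$ subfiles of at most $2F/F_0$ symbols, indexed by the $t$-subsets of $[\Lambda']$. Group $g$ caches the subfiles whose index contains $g$. This uses at most $2Ft/\Lambda'\le\gamma F$ symbols per file.

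\subsubsection{Transmitter-side caching policy}
Encode file $n$ by Corollary~\ref{cor:code} with $\ell=L_n$, and let $m_n$ be the resulting value of $m$. Place the files one at a time, giving the $q$ shares of each to the $q$ least loaded transmitters. Any two loads then differ by at most $F$ at all times. The final loads are at most $\frac78\gamma_TNF+F\le\gamma_TNF$, since $\gamma_TN\ge8$.

\subsubsection{Content delivery policy}
The sub-libraries $\mathcal B_b=\{n:2^b\le m_n+1<2^{b+1}\}$, for $0\le b\le\log K_T$, are served separately. In each group, divide the receivers that request from $\mathcal B_b$ into as few batches of size at most $2^b$ as possible.

For each $(t+1)$-set $\mathcal G$ of groups, serve one batch from every group of $\mathcal G$ simultaneously, and repeat until these groups have no batches left. A receiver in group $g$ is sent its subfile with index $\mathcal G\setminus\{g\}$. This subfile is nulled at $m_n$ receivers that include the rest of the batch. The other groups of $\mathcal G$ have it cached and subtract its contribution. Each such transmission takes at most $3F/F_0$ slots.

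\begin{theorem}\label{thm:ach}
Under~\eqref{eq:assume}, for every popularity distribution and every admissible $\mathbf L$,
\begin{equation}
T^\star\le\frac CG\Big(K\sum_{n=1}^N\frac{p_n}{D(L_n)}+\Lambda\log(GK_T)\Big).
\end{equation}
\end{theorem}
\begin{proof}
Let $\pi_b=\sum_{n\in\mathcal B_b}p_n$. The number $K_{b,g}$ of requests for $\mathcal B_b$ in group $g$ is binomial, with mean at most $(K/\Lambda'+1)\pi_b$. By Jensen's inequality,
\begin{align*}
\mathbb E\max_{g\in\mathcal G}K_{b,g}&\le\ln\sum_{g\in\mathcal G}\mathbb E\,e^{K_{b,g}}\\
&\le2(K/\Lambda'+1)\pi_b+\ln G .
\end{align*}
There are $\binom{\Lambda'}{t+1}\le7\Lambda'F_0/G$ sets $\mathcal G$. Thus
\[
T\le\frac{21\Lambda'}{G}\sum_b\Big(1+\frac{2(K/\Lambda'+1)\pi_b+\ln G}{2^b}\Big).
\]
It remains to use $2^b\ge D(L_n)/280$ for $n\in\mathcal B_b$.
\end{proof}

\section{The limits of nulling from coded caches}\label{sec:null}
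Let $S_1,\dots,S_q$ be subspaces of a finite-dimensional complex space $E$. For a subspace $Y$, put
\[
\sigma(Y)\triangleq\sum_i\dim(S_i\cap Y).
\]
Call the family \emph{$\lambda$-sparse} if $\sigma(Y)\le\lambda\dim Y$ for all $Y$. This says that no part of the data has redundancy above $\lambda$. Let $\mathcal S=\bigoplus_iS_i$ be the external direct sum. For an $m\times q$ matrix $H$, define $X=X(H):\mathcal S\to E^m$ by
\[
(Xv)_j=\sum_ih_{ji}v_i .
\]
The kernel of $X$ consists of the transmissions that are nulled at all $m$ receivers.

\begin{theorem}\label{thm:null}
Let the family be $\lambda$-sparse with $\lambda\ge1$, and let $\Sigma\ge\max\{2,\dim\mathcal S\}$. If $X(H)$ has a nonzero kernel for every real $m\times q$ matrix $H$, then $m<q$ and
\begin{align}
m&\le C(\lambda+\log\Sigma),\label{eq:n1}\\
m&\le C\big(\lambda\log q+\sqrt{\lambda\log\Sigma}\big).\label{eq:n2}
\end{align}
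\end{theorem}

The bound $m<q$ holds because $X(H)$ is injective when $H$ has rank $q$. The rest of the proof has three steps.
\begin{enumerate}
\item We choose an inner product that turns sparsity into a norm bound.
\item We take $H$ Gaussian and show that $I-X^*X/m$ contracts polynomials of low degree in $H$. This operator fixes $\ker X$, so iterating it forces $\Sigma$ to be exponential in the number of iterations.
\item Plain iteration lasts for order $m$ steps. We reach order $m^2/\lambda$ steps by eliminating each column of $H$ once its degree becomes too large.
\end{enumerate}

\subsection{Contraction of low-degree polynomials}
\begin{lemma}\label{lem:metric}
Let $\mu=2\lambda$. A $\lambda$-sparse family admits a Hermitian inner product on $E$ for which the orthogonal projections $P_i$ onto the $S_i$ satisfy $\sum_iP_i\preceq\mu I$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:metric}.
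\end{proof}

Fix this inner product, and give $\mathcal S$ the direct-sum norm. Then $(X^*\phi)_i=P_i\sum_jh_{ji}\phi_j$ for real $H$. The summation map $\mathcal S\to E$ has squared norm $\|\sum_iP_i\|$, so
\begin{equation}\label{eq:frame}
\Big\|\sum_iv_i\Big\|^2\le\mu\sum_i\|v_i\|^2\qquad(v_i\in S_i).
\end{equation}
This remains true after tensoring with any Hilbert space.

For the rest of this section, $H$ has independent standard real Gaussian entries and columns $h_1,\dots,h_q$. Functions of $H$ carry the $L^2$ norm.

\begin{lemma}\label{lem:iso}
Let $\psi$ be an $\mathcal S$-valued polynomial in $H$ with $\|\psi\|=1$. Suppose that it has total degree at most $\delta\le m^2$ and degree at most $k$ in each column. Then
\[
\big|\,\|X\psi\|-\sqrt m\,\big|\le2\sqrt{\min\{\mu+\delta,\ \mu(k+2\delta/m)\}} .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:iso}.
\end{proof}

\begin{corollary}\label{cor:contract}
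Suppose that $\min\{\mu+\delta,\mu(k+2\delta/m)\}\le m/400$. If $\psi$ has total degree at most $\delta-2$ and column degrees at most $k-2$, then
\[
\|\psi-X^*X\psi/m\|\le\tfrac14\|\psi\| .
\]
\end{corollary}
\begin{proof}
Compress $I-X^*X/m$ to the space of polynomials with degree bounds $\delta$ and $k$. The compression is self-adjoint, and by Lemma~\ref{lem:iso} its norm is at most $1.1^2-1<1/4$. Both $\psi$ and $X^*X\psi$ lie in this space.
\end{proof}

Let $\Pi=\Pi(H)$ be the orthogonal projection onto $\ker X(H)$. Then $\Pi X^*=0$, and $\operatorname{tr}\Pi\ge1$ by hypothesis.

\begin{proof}[Proof of~\eqref{eq:n1}]
We may assume $m\ge800\mu$. Put $r=\lfloor m/1600\rfloor$. For a constant unit vector $\psi$, apply Corollary~\ref{cor:contract} $r$ times with $\delta=k=2r$ to get
\[
\|\Pi\psi\|=\|\Pi(I-X^*X/m)^r\psi\|\le4^{-r}.
\]
Squaring and summing over an orthonormal basis of $\mathcal S$ gives $1\le\mathbb E\operatorname{tr}\Pi\le16^{-r}\Sigma$.
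\end{proof}

\subsection{Eliminating columns of large degree}\label{sec:freeze}
\begin{proof}[Proof of~\eqref{eq:n2}]
Put
\[
k=\Big\lfloor\frac{m}{4000\mu}\Big\rfloor,\qquad u=\Big\lfloor\frac m2\Big\rfloor,\qquad r_0=\Big\lfloor\frac{ku}2\Big\rfloor .
\]
We may assume $k\ge20\log q$, since otherwise $m\le C\lambda\log q$.

\emph{A good event.} For $U\subseteq[q]$, call the submatrix $H_U$ \emph{good} if each of its columns is at distance at least $q^{-2}$ from the span of its other columns. Let $\Omega$ be the event that $H_U$ is good whenever $|U|\le u$. There are at most $2q^u$ pairs $(U,i)$ with $i\in U$ and $|U|\le u$. For each pair, the distance is the norm of a standard Gaussian vector of dimension at least $u$, so it is below $q^{-2}$ with probability at most $q^{-2u}$. Hence $\Pr(\Omega)\ge1/2$.

\emph{The induction.} For $0\le r\le r_0$ and $k|U|\le2r$, let $\mathcal L_r(U)$ be the following space of square-integrable $\mathcal S$-valued functions. For fixed $H_U$, the function is a polynomial in the other columns, with column degrees at most $k$ and total degree at most $2r-k|U|$. Note that $|U|\le u$.

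Write $\psi=\psi_U+\psi_{U^c}$, where $\psi_U$ collects the components in the $S_i$ with $i\in U$. Put
\[
\|\psi\|_U=\|\psi_{U^c}\|+q^3\|\psi_U\|,\qquad w=2q^4 .
\]
We prove by downward induction on $r$ that
\begin{equation}\label{eq:ind}
\|1_\Omega\Pi\psi\|\le2^{r-r_0}w^{u-|U|}\|\psi\|_U\quad\text{for }\psi\in\mathcal L_r(U).
\end{equation}
This is clear for $r=r_0$. Let $r<r_0$. We may set $\psi$ to zero wherever $H_U$ is not good. We will construct $\psi'$, with no components in $U$, such that
\begin{equation}\label{eq:step}
\Pi\psi'=\Pi\psi,\qquad\|\psi'\|\le\tfrac14\|\psi\|_U .
\end{equation}

\emph{Components outside $U$.} Let $Q$ project $\mathbb R^m$ onto the orthogonal complement of the columns in $U$. It has rank $m'=m-|U|\ge m/2$. Put
\[
\psi^{(1)}=\psi_{U^c}-X^*(Q\otimes I)X\psi_{U^c}/m' .
\]
This has no components in $U$. Condition on $H_U$ and on the vectors $(I-Q)h_l$, $l\notin U$. The vectors $Qh_l$ then form a standard Gaussian matrix with $m'$ rows. Corollary~\ref{cor:contract} applies with degree bounds $2r_0$ and $k+2$, because
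\[
\mu\,(k+2+4r_0/m')\le5\mu k\le m'/400 .
\]
Therefore $\|\psi^{(1)}\|\le\frac14\|\psi_{U^c}\|$.

\emph{Components in $U$.} Let $(g_i)_{i\in U}$ be the basis dual to $(h_i)_{i\in U}$ in their span. Goodness gives $\|g_i\|\le q^2$. Put
\[
\psi^{(2)}=\psi_U-X^*\sum_{i\in U}g_i\otimes\psi_i .
\]
Its components in $U$ vanish. Its component $l\notin U$ is $-\sum_{i\in U}\langle h_l,g_i\rangle P_l\psi_i$. On polynomials of degree at most $k$ in $h_l$, multiplication by $\langle h_l,g_i\rangle$ has norm at most $2\sqrt{k+1}\,\|g_i\|$, by the Hermite recurrence. With Lemma~\ref{lem:metric} this gives
\begin{align*}
\|\psi^{(2)}\|&\le2q^2\sqrt{(k+1)\mu}\sum_{i\in U}\|\psi_i\|\\
&\le2q^2\sqrt{(k+1)\mu u}\;\|\psi_U\|\le\tfrac14q^3\|\psi_U\| .
\end{align*}
The last step uses $(k+1)\mu u\le m^2/4000$ and $m<q$. So $\psi'=\psi^{(1)}+\psi^{(2)}$ satisfies~\eqref{eq:step}.

\emph{Enlarging $U$.} For fixed $H_U$, expand $\psi'$ in Hermite polynomials of the other columns. Its total degree is at most $2r+2-k|U|$. Each summand in the construction raised the degree in at most two columns. Hence each Hermite term has at most two columns of degree above $k$.

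Let $\psi'[U']$ be the sum of the terms whose set of such columns is $U'$. If it is nonzero, it belongs to $\mathcal L_{r+1}(U\cup U')$, since the columns in $U'$ take up at least $k|U'|$ of the total degree. These pieces are orthogonal, and at most $q^2$ of them have $U'\ne\emptyset$. Thus
\[
\sum_{U'\ne\emptyset}\|\psi'[U']\|_{U\cup U'}\le2q^3\cdot q\,\|\psi'\|=w\|\psi'\| .
\]
Also $\|\psi'[\emptyset]\|_U\le\|\psi'\|$, because $\psi'$ has no components in $U$. The induction hypothesis, applied to each piece, gives
\[
\|1_\Omega\Pi\psi'\|\le2^{r+1-r_0}w^{u-|U|}\cdot2\|\psi'\| .
\]
Together with~\eqref{eq:step}, this proves~\eqref{eq:ind}.

\emph{Conclusion.} Apply~\eqref{eq:ind} with $r=0$ and $U=\emptyset$ to an orthonormal basis of constant vectors. Since $w\le q^5\le2^{k/4}$,
\[
\tfrac12\le\mathbb E\{1_\Omega\operatorname{tr}\Pi\}\le\Sigma\,4^{-r_0}w^{2u}\le\Sigma\,2^{1-ku/2}.
\]
Hence $ku\le2\log\Sigma+4$, and so $m^2\le C\lambda\log\Sigma$.
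\end{proof}

\section{Performance analysis}\label{sec:perf}
A general scheme need not null anything. A receiver may instead collect interference over many slots and then remove it. We show that Theorem~\ref{thm:null} limits such schemes as well.

\subsection{A lower bound on the delay}
Say that a random vector is \emph{spread over} a subspace $\mathcal R$ if it lies in $\mathcal R$ almost surely and in each proper subspace of $\mathcal R$ with probability zero.

\begin{lemma}\label{lem:rado}
Let $y_1,\dots,y_\tau$ be independent, with $y_s$ spread over $\mathcal R_s$. Suppose that their span almost surely contains a fixed subspace $W$. Then there is a fixed set $I\subseteq[\tau]$ such that $\mathcal R_I\triangleq\sum_{s\in I}\mathcal R_s$ contains $W$ and, for every subspace $Y$,
\begin{equation}\label{eq:hall}
\dim(\mathcal R_I\,|\,Y)\le|\{s\in I:\mathcal R_s\not\subseteq Y\}| .
\end{equation}
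\end{lemma}
\begin{proof}
The defect form of Rado's theorem~\cite{Rado} states that the largest rank of a choice of one vector from each $\mathcal R_s$ is $\min_I(\tau-|I|+\dim\mathcal R_I)$. Our vectors attain this rank almost surely. Indeed, a minor is multilinear, and a nonzero multilinear form is almost surely nonzero at independent spread vectors.

Apply this modulo $W$, and let $I$ be a minimizer. The span of the $y_s$ contains $W$, so its dimension is almost surely
\[
\tau-|I|+\dim(\mathcal R_I+W).
\]
It is also at most $\tau-|I|+\dim\operatorname{span}\{y_s:s\in I\}$. Hence $\operatorname{span}\{y_s:s\in I\}=\mathcal R_I=\mathcal R_I+W$ almost surely. Both claims follow.
\end{proof}

\begin{theorem}\label{thm:conv}
For an integer $R\ge1$, let $\nu_R=\sum_n\min\{1,RKp_n/G\}$. Under~\eqref{eq:assume}, for every popularity distribution and every $R$,
\begin{equation}
T^\star\ge\frac{c\,\nu_R}{R\;\overline D(LN/\nu_R)} .
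\end{equation}
\end{theorem}
\begin{proof}
Fix a scheme with delay $T$, and put $\lambda=28LN/\nu_R\ge1$. Apply Theorem~\ref{thm:null} with $q=K_T$ and $\Sigma=F^3\ge LNF$. It gives a positive integer $m\le C\overline D(LN/\nu_R)$ with the following property. For every $\lambda$-sparse family of $K_T$ subspaces of total dimension at most $LNF$, the map $X(H)$ is injective for some $m\times K_T$ matrix $H$. A maximal minor of $X(H)$ is then a nonzero polynomial, so $X(H)$ is injective for almost every complex $H$.

\emph{Removing the receiver caches.} Select the $\min\{\Lambda,\lfloor1/(2\gamma)\rfloor\}$ most widely used receiver caches, or all of them if there are fewer or if $\gamma=0$. They serve at least $K/(4G)$ receivers, and we discard the other receivers. Let $E$ be the quotient of $\mathcal E$ by the sum of the selected caches. The images of the $\mathcal E_n$ in $E$ are independent, and each has dimension at least $F/2$. From now on all forms and subspaces, including the $S_i$, are taken in $E$.

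Run $R$ independent delivery rounds, and regard a receiver in different rounds as different receivers. Let $\tau$ be the total number of slots, and let $\nu$ be the number of distinct files requested. Then $\mathbb E\{\tau\}=RFT$ and
\[
\mathbb E\{\nu\}\ge\sum_n\big(1-e^{-RKp_n/(4G)}\big)\ge\nu_R/7 .
\]
We will show, for every realization of the demands, that
\begin{equation}\label{eq:key}
\nu F/2\le m\tau+LNF/\lambda .
\end{equation}
Taking expectations then gives $T\ge\nu_R/(28mR)$, as required.

\emph{The slots that a receiver uses.} Any random vector becomes spread after conditioning on its lying in a subspace of least dimension among those of positive probability. It stays spread under further conditioning on events of positive probability. Do this for each $y_{j,s}$ in turn. By~\eqref{eq:rx}, each conditioning involves a single $H(s)$. So the channel matrices remain independent and keep their densities, and decoding still succeeds almost surely.

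Let $y_{j,s}$ now be spread over $\mathcal R_{j,s}$. Lemma~\ref{lem:rado} gives each receiver $j$ a set $I_j$ of slots of its round. This set satisfies~\eqref{eq:hall}, and $\sum_{s\in I_j}\mathcal R_{j,s}$ contains the image of the requested file. Put $J_s=\{j:s\in I_j\}$. Discard the slots with $J_s=\emptyset$, and number the others $1,\dots,\tau'$ so that $|J_s|$ is nonincreasing.

\emph{A chain of subspaces.} We define deterministic subspaces $0=Y_0\subseteq Y_1\subseteq\dots\subseteq Y_{\tau'}$. Given $Y_{s-1}$, put
\[
a_{j,s}=\dim(\mathcal R_{j,s}\,|\,Y_{s-1}),\qquad\bar a_s=\frac1{|J_s|}\sum_{j\in J_s}a_{j,s}.
\]
Let $J_s'$ consist of the $\min\{m,|J_s|\}$ members of $J_s$ with the smallest $a_{j,s}$. Choose $Y_s$ to maximize $\sigma(Y)-\lambda\dim Y$ over all $Y\supseteq Y_{s-1}+\sum_{j\in J_s'}\mathcal R_{j,s}$. Comparing $Y_s$ with the smallest such $Y$ gives
\begin{equation}\label{eq:incr}
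\dim(Y_s\,|\,Y_{s-1})\le m\bar a_s+\frac{\sigma(Y_s)-\sigma(Y_{s-1})}{\lambda}.
\end{equation}

We claim that $\mathcal R_{j,s}\subseteq Y_s$ for \emph{every} $j\in J_s$. This is clear if $|J_s|\le m$, so let $|J_s|>m$. For $Y\supseteq Y_s$, the image of $S_i$ in $E/Y_s$ meets $Y/Y_s$ in dimension $\dim(S_i\cap Y)-\dim(S_i\cap Y_s)$. By the choice of $Y_s$, these images are $\lambda$-sparse. Modulo $Y_s$, the transmission in slot $s$ is nulled at the $m$ receivers of $J_s'$. By the choice of $m$, every $v_{i,s}(H(s))$ therefore lies in $Y_s$ almost surely. So does every $y_{j,s}$, which proves the claim.

\emph{Counting slots.} Fix $s_0$ and $j$. The claim and~\eqref{eq:hall} give
\begin{align*}
\sum_{s\in I_j,\,s\ge s_0}a_{j,s}&\le\dim\Big(\sum_{s\in I_j}\mathcal R_{j,s}\,\Big|\,Y_{s_0-1}\Big)\\
&\le|\{s\in I_j:s\ge s_0\}| .
\end{align*}
Summing over $j$ yields $\sum_{s\ge s_0}|J_s|(\bar a_s-1)\le0$ for every $s_0$. The weights $1/|J_s|$ are positive and nondecreasing, so summation by parts gives $\sum_s\bar a_s\le\tau'\le\tau$.

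Adding up~\eqref{eq:incr} now gives $\dim Y_{\tau'}\le m\tau+LNF/\lambda$. By the claim, $Y_{\tau'}$ contains the image of every requested file. This proves~\eqref{eq:key}.
\end{proof}

\begin{corollary}\label{cor:rank}
Under~\eqref{eq:assume}, every $n$ with $Kp_n\le G$ satisfies
\[
T^\star\ge c\,\frac KG\cdot\frac{np_n}{\overline D(LN/n)} .
\]
\end{corollary}
\begin{proof}
Take $R=\lceil G/(Kp_n)\rceil\le2G/(Kp_n)$. Then $\nu_R\ge n$.
\end{proof}

\subsection{The tradeoff between redundancy and file size}
\begin{theorem}\label{thm:main}
Consider the linear schemes of Section~\ref{sec:model}. Assume~\eqref{eq:assume} and $\Lambda K_T\log(GK_T)\le K\le GN$, and let $p_n\propto n^{-\alpha}$ with $0\le\alpha<1$. Then
\begin{equation}
\frac{c\,(1-\alpha)K}{G\,\overline D(L)}\le T^\star\le\frac{CK}{G\,D(L)} .
\end{equation}
Here $\overline D(L)/D(L)\le2\sqrt{\log K_T}$ always, and $\overline D(L)/D(L)\le2$ if $\log F\le L$ or $\log F\ge L\log^2K_T$.
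\end{theorem}
\begin{proof}
Use Theorem~\ref{thm:ach} with $L_n=L$, noting that $\Lambda\log(GK_T)\le K/D(L)$. For the lower bound, use Corollary~\ref{cor:rank} with $n=N$ and $1-\alpha\le Np_N\le1$. The ratios were bounded in Section~\ref{sec:model}.
\end{proof}

\begin{remark}
We have $\overline D(L)\le L+\min\{K_T,\log F\}$ and $D(L)/L\ge\sqrt{\min\{K_T,\log F\}/L}$. So, for fixed $\alpha$ in the setting of Theorem~\ref{thm:main}, the DoF $LG$ is order optimal if and only if $\min\{K_T,\log F\}=O(L)$. If $L\log K_T=o(K_T)$, then $\overline D(L)=\Omega(K_T)$ forces $\log F=\Omega(K_T^2/L)$. Conversely, $\log F\ge K_T^2/L$ gives $D(L)=K_T$.
\end{remark}

\subsection{Arbitrary file popularity}
Let
\begin{equation}\label{eq:alloc}
T^\circ\triangleq\frac KG\ \min_{\mathbf L\text{ admissible}}\ \sum_{n=1}^N\frac{p_n}{D(L_n)} .
\end{equation}

\begin{theorem}\label{thm:pop}
Consider the linear schemes of Section~\ref{sec:model}. Assume~\eqref{eq:assume}, $K\ge\Lambda K_T\log(GK_T)$ and $Kp_1\le G$. Then
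\[
c\,T^\circ/\log^{5/2}K_T\le T^\star\le C\,T^\circ .
\]
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:ach}, since $T^\circ\ge K/(GK_T)$. For the lower bound, put $n_0=N/(4K_T)$ and $\eta=1+\ln(4K_T)$, so that $\sum_{n_0<n\le N}1/n\le\eta$. Choose
\[
L_n=K_T\ \ (n\le n_0),\qquad L_n=\frac32+\frac{LN}{8\eta n}\ \ (n>n_0).
\]
This is admissible, because $N/4+3N/2+LN/8\le LN$.

The files $n\le n_0$ contribute at most $K/(GK_T)$ to~\eqref{eq:alloc}. This is at most $CT^\star$, by Theorem~\ref{thm:conv} with $R=1$ and $\nu_1=K/G$. For $n>n_0$ we have $D(L_n)\ge D(LN/n)/(8\eta)$. By Corollary~\ref{cor:rank} and~\eqref{eq:gap}, file $n$ contributes at most $C\eta\sqrt{\log K_T}\,T^\star/n$. Summing gives $T^\circ\le C\eta^2\sqrt{\log K_T}\,T^\star$.
\end{proof}

\begin{remark}
Where $\log F\le L_n\le K_T$, the cost of a file in~\eqref{eq:alloc} is of order $p_n/L_n$. Minimizing the sum of these costs gives $L_n\propto\sqrt{p_n}$ away from the boundary constraints, as in~\cite{Source}. Where $L_n\le\min\{\log F,K_T^2/\log F\}$, the cost is instead of order $p_n/\sqrt{L_n\log F}$, and the same calculation gives $L_n\propto p_n^{2/3}$.
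\end{remark}

\section{Final remarks and Conclusions}
In the setting of Theorem~\ref{thm:main}, and up to the stated gap, the value of redundancy passes through three regimes as files grow. The DoF is linear in $L$ while $\log F\le L$. It is then governed by $\sqrt{L\log F}$. It stops depending on $L$ once $\log F$ reaches $K_T^2/L$. The conclusions of~\cite{LE,Source} and of~\cite{HND} are the two ends of this tradeoff.

The results have limits. A gap of at most $O(\sqrt{\log K_T})$ remains when $L<\log F<L\log^2K_T$. The converse does not cover nonlinear schemes, or precoders that use the channel states of other slots. The new code needs a time-varying channel. Finally, our constants are large, so the theorems describe scaling and do not predict the gain at a particular practical file size.

\appendices
\section{Proof of Lemma~\ref{lem:metric}}\label{app:metric}
Fix a reference inner product. On the Hermitian forms $0\prec g\preceq I$, consider
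\[
\Theta(g)=\sum_i\ln\det(g|_{S_i})-2\lambda\ln\det g .
\]
We first show that $\Theta(g)\to\infty$ as $\det g\to0$. Take a sequence with $\det g\to0$, and write its eigenvalues as $e^{-\theta_a}$, where $\theta_1\ge\dots\ge\theta_{\dim E}\ge0$. Pass to a subsequence along which the orthonormal eigenbases converge. Let $Y_a$ be spanned by the first $a$ limit vectors, and let $A_i$ be the set of indices $a$ at which $\dim(S_i\cap Y_a)$ increases.

By echelon form, the minor of a basis of $S_i$ on the coordinates $A_i$ is nonzero in the limit basis. It therefore stays bounded away from zero far along the subsequence. The Cauchy--Binet formula gives
\[
\ln\det(g|_{S_i})\ge-\sum_{a\in A_i}\theta_a-O(1).
\]
With $\theta_{\dim E+1}=0$, sparsity gives
\[
\sum_i\sum_{a\in A_i}\theta_a=\sum_a(\theta_a-\theta_{a+1})\,\sigma(Y_a)\le\lambda\sum_a\theta_a .
\]
So $\Theta\ge\lambda\sum_a\theta_a-O(1)\to\infty$, and $\Theta$ attains its minimum.

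Use a minimizer as the inner product. For a unit vector $y$ and small $\epsilon>0$, the form $\|x\|^2-\epsilon|\langle y,x\rangle|^2$ is still feasible. Passing to it changes $\Theta$ by
\[
\sum_i\ln(1-\epsilon\|P_iy\|^2)-2\lambda\ln(1-\epsilon)\ge0 .
\]
Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $\sum_i\|P_iy\|^2\le2\lambda$.\hfill\qedsymbol

\section{Proof of Lemma~\ref{lem:iso}}\label{app:iso}
On polynomials with the Gaussian inner product, let $a_{ji}=\partial/\partial h_{ji}$. Its adjoint is $a_{ji}^*=h_{ji}-a_{ji}$. We have $[a_{ji},a_{ji}^*]=1$, and operators belonging to different entries commute. The operator $\mathsf N_i=\sum_ja_{ji}^*a_{ji}$ multiplies a product of Hermite polynomials by its degree in column $i$. Write $X=A+B$, where
\[
(A\psi)_j=\sum_ia_{ji}^*\psi_i,\qquad(B\psi)_j=\sum_ia_{ji}\psi_i .
\]
It suffices to bound both $\|B\psi\|^2$ and $(\|A\psi\|-\sqrt m)^2$ by each of the two terms in the minimum.

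\subsection{The bound $\mu+\delta$}
Let $e,e'$ range over a set of entries of $H$. For vector-valued polynomials $\xi_e$, the commutation relations give
\[
\Big\|\sum_ea_e^*\xi_e\Big\|^2=\sum_e\|\xi_e\|^2+\sum_{e,e'}\langle a_{e'}\xi_e,a_e\xi_{e'}\rangle .
\]
The last sum has modulus at most $\sum_{e,e'}\|a_{e'}\xi_e\|^2$.

Apply this to each row and add. The result is $|\,\|A\psi\|^2-m|\le\delta$, which implies $(\|A\psi\|-\sqrt m)^2\le\delta$.

Next let $\phi$ be an $E^m$-valued polynomial of degree at most $\delta$. We have $(B^*\phi)_i=\sum_ja_{ji}^*P_i\phi_j$. Applying the identity to each column gives
\[
\|B^*\phi\|^2\le\sum_{i,j}\big(\|P_i\phi_j\|^2+\langle\phi_j,\mathsf N_i\phi_j\rangle\big)\le(\mu+\delta)\|\phi\|^2 .
\]
Taking $\phi=B\psi$ gives $\|B\psi\|^2\le\mu+\delta$.

\subsection{The bound $\mu(k+2\delta/m)$}
By~\eqref{eq:frame}, $\|B\psi\|^2\le\mu\sum_i\langle\psi_i,\mathsf N_i\psi_i\rangle\le\mu k$.

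Let $\mathsf A=(a_{ji}^*)$, an $m\times q$ matrix of operators on scalar polynomials. Put $\mathsf M=\mathsf A^*\mathsf A$. It preserves the total Hermite degree, and $\mathsf M_{ii}=m+\mathsf N_i$. We show in the next subsection that, on polynomials of degree at most $\delta$,
\begin{equation}\label{eq:res}
\big[(m+\mathsf M)^{-1}\big]_{ii}\preceq\frac1{2m-\delta/m}.
\end{equation}
For $x\ge0$, consider the convex function
\[
\varphi(x)=\frac{(x-m)^2}{x+m}=x-3m+\frac{4m^2}{x+m}.
\]
It satisfies $\varphi(x)\ge(\sqrt x-\sqrt m)^2$. From~\eqref{eq:res} and $\delta\le m^2$,
\[
\varphi(\mathsf M)_{ii}\preceq\mathsf N_i+\frac{\delta/m}{1-\delta/(2m^2)}\preceq\mathsf N_i+\frac{2\delta}m .
\]
Let $\Psi_i$ be the $i$th block column of $\varphi(\mathsf M)^{1/2}$. It acts only on the polynomial factor, so all coefficients of $\Psi_i\psi_i$ lie in $S_i$. Jensen's inequality and~\eqref{eq:frame} now give
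\begin{align*}
\varphi(\|A\psi\|^2)&\le\langle\psi,\varphi(\mathsf M)\psi\rangle=\Big\|\sum_i\Psi_i\psi_i\Big\|^2\\
&\le\mu\sum_i\langle\psi_i,\varphi(\mathsf M)_{ii}\psi_i\rangle\le\mu\Big(k+\frac{2\delta}m\Big).
\end{align*}

\subsection{Proof of~\eqref{eq:res}}
Let $\mathsf a$ be column $i$ of $\mathsf A$, and let $\mathsf A'$ consist of the other columns. Put $\mathsf E=\mathsf A'\mathsf A'^*$, so that $\mathsf E_{jl}=\sum_{i'\ne i}a_{ji'}^*a_{li'}$. For $z>0$, put $\mathsf R=(z+\mathsf E)^{-1}$ and $\rho=\sum_j\mathsf R_{jj}\succeq0$.

The entries of $\mathsf E$ and $\mathsf R$ involve only the other columns, and they preserve the Hermite degree in those columns. We may therefore compute on a finite-dimensional space of fixed degree, where $\mathsf R$ is a polynomial in $\mathsf E$. For a matrix $\mathsf Q$ of operators, write $(\mathsf Q^\top)_{jl}=\mathsf Q_{lj}$. We first show that $\mathsf R^\top\succeq0$.

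The relations
\begin{equation}\label{eq:cov}
[\mathsf E_{ab},\mathsf Q_{cd}]=1_{b=c}\,\mathsf Q_{ad}-1_{a=d}\,\mathsf Q_{cb}
\end{equation}
hold for $\mathsf Q=I$ and $\mathsf Q=\mathsf E$. They are preserved by linear combinations and, by the Leibniz rule, by matrix products. So they hold for $\mathsf R$.

Setting $c=d$ in~\eqref{eq:cov} and summing shows that $\rho$ commutes with every $\mathsf E_{ab}$. Setting $c=b$ and summing gives
\[
\sum_b\mathsf E_{ab}\mathsf R_{bd}=\sum_b\mathsf R_{bd}\mathsf E_{ab}+m\mathsf R_{ad}-1_{a=d}\,\rho .
\]
Substituting into $(z+\mathsf E)\mathsf R=I$, we obtain
\[
\mathsf R^\top(z+m+\mathsf E^\top)=(1+\rho)I .
\]
Thus the self-adjoint operator $z+m+\mathsf E^\top$ is invertible for every $z>0$, which forces $m+\mathsf E^\top\succeq0$. It follows that $\mathsf R^\top$ is a product of two commuting positive operators, so $\mathsf R^\top\succeq0$.

Now take $z=m$. The inverse of the left side of~\eqref{eq:res} is the Schur complement
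\[
m+\mathsf a^*\mathsf a-\mathsf a^*\mathsf A'(m+\mathsf A'^*\mathsf A')^{-1}\mathsf A'^*\mathsf a=m+m\,\mathsf a^*\mathsf R\mathsf a .
\]
The entries of $\mathsf R$ commute with the operators of column $i$. Hence
\[
\mathsf a^*\mathsf R\mathsf a=\sum_{j,l}a_{ji}\mathsf R_{jl}a_{li}^*=\rho+\sum_{j,l}a_{li}^*(\mathsf R^\top)_{lj}\,a_{ji}\succeq\rho .
\]
Finally, $m\mathsf R\succeq I-\mathsf E/m$ and $\sum_j\mathsf E_{jj}=\sum_{i'\ne i}\mathsf N_{i'}\preceq\delta$. So $m\rho\succeq m-\delta/m$, and the Schur complement is at least $2m-\delta/m$.\hfill\qedsymbol

\end{document}
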